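# Approximation of Almost Every Decision Region by Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the degree of approximation of almost every decision region of a given smoothness by positive domains of polynomials. For a region in $\mathbb{R}^n$ with $C^s$ boundary, Jackson's Theorem gives a polynomial of degree $d$ which misclassifies a volume $O(d^{-s})$, and for some regions this exponent cannot be improved. We show that these regions are exceptional. If $s>1-1/n$, the error for almost every region is $d^{-sn/(n-1)}$ up to logarithmic factors, and no class of comparable VC dimension does better. For rougher graph boundaries the exponent is $s(n-1)/(n-1-s)$. "Almost every" can refer to prevalence, to Matérn Gaussian fields, or to a small random perturbation of any given region.

**Keywords:** Rate of approximation; Decision region; Polynomials; Prevalence; Polynomial partitioning.

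## 1 Introduction

A classifier uses only the sign of the function it computes. Yet the standard way to approximate a decision region $\{g\ge0\}$ is to approximate $g$ everywhere. A polynomial of degree $d$ in $n$ variables has about $d^n$ coefficients, and this method spreads them over the whole sample space. Along the decision boundary it resolves only about $d^{n-1}$ features. We ask whether the remaining coefficients can be put to work on the boundary.

Blackmore, Williamson and Mareels [4] posed the degree of approximation problem for decision regions. For piecewise smooth boundaries they obtained every exponent below 1, and exponent 1 in the published version. They asked which conditions on a region give more, and how polynomials compare with neural networks. For $C^s$ boundaries, Jackson's Theorem gives exponent $s$. Later work on volumes [15] and on isotopy of hypersurfaces [16] also proceeds through function approximation. So does the work of Diatta and Lerario [8], who lower the degree of a random polynomial while preserving the topology of its zero set. We know of no earlier result that exceeds the Jackson exponent for typical $C^s$ regions.

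More is known for neural networks. Petersen and Voigtlaender [18] showed that ReLU networks with $N$ weights achieve error $N^{-s/(n-1)}$, which matches the metric entropy found by Dudley [9]. Kinn and Petersen [14] give a recent extension. With $N$ coefficients, the Jackson bound is only $N^{-s/n}$.

We show that for almost every region this gap disappears. The degree of approximation by polynomials is

$$R=\begin{cases}\dfrac{sn}{n-1}& \text{if } s\ge 1-1/n,\\[2mm] \dfrac{s(n-1)}{n-1-s}& \text{if } s\le 1-1/n.\end{cases}\tag{1.1}$$

In the plane, for $s\ge1/2$, this is twice the Jackson exponent. In particular, adding a little noise to the boundary of a worst case region makes it much easier to approximate.

The proof covers the sample space by sets on each of which one polynomial from a finite family dominates, and each of which meets very little of the boundary. This is a relative of the polynomial partitioning of Guth and Katz [12], and is closest to Guth's version for varieties [11]. Our sets come with a margin, which lets us merge local classifiers into one polynomial. We build them from Forster's isotropic position [10], obtained by a topological argument of the kind used by Bourguignon, Li and Yau [6]. An induction on scales then shows that the cover at one scale controls the cover at the next.

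Section 2 states the problem and defines the random regions. Section 3 constructs the covers. Section 4 contains the main result, Theorem 4.3, which is the upper bound on the error. Section 5 gives the matching lower bound and the comparison with neural networks, and Section 6 lists what remains open.

## 2 Measuring Typical Approximation Error

### 2.1 The Approximation Problem

Let $n\ge2$ and $X=[0,1]^n$, and let $\mathcal P_d$ be the space of real polynomials of total degree at most $d$. For a Borel set $D\subset X$ put

$$E_d(D):=\inf_{p\in\mathcal P_d}\operatorname{vol}\big(D\,\triangle\,\{x\in X:p(x)\ge0\}\big).$$

Fix $s>0$, and write $r=\lfloor s\rfloor+1$ and $\sigma=\min(s,1)$. We consider $D=\{g\ge0\}$, where $g$ is built from a function $f$ on $[0,1]^m$ in one of two ways. The first $m$ coordinates of $x$ are denoted $x'$.

1. *Implicit model:* $m=n$, $s\ge1$ and $g=f$.
2. *Explicit model:* $m=n-1$, $s>0$ and $g(x)=f(x')-x_n$.

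Smoothness alone gives no exponent beyond $s$. In the explicit model take the $C^s$ function

$$f=\tfrac12+\tfrac14\sum_{i\ge1}i^{-2}2^{-is}\chi_i(x_1)\sin(2^ix_1),$$

where the $\chi_i$ are rescaled copies of a smooth cutoff, on disjoint intervals of length comparable to $i^{-2}$. Consider a line parallel to the first axis at height within $i^{-2}2^{-is}/8$ of $1/2$. It contains about $2^ii^{-2}$ intervals of length about $2^{-i}$ that lie alternately inside and outside $D$. A polynomial whose degree is a small multiple of $2^ii^{-2}$ misclassifies a fixed fraction of them. Hence $E_d(D)\ge d^{-s-o(1)}$. This example depends on the oscillations lining up, which suggests the following question.

**The Typical Degree of Approximation Problem** *For almost every $f$ of smoothness $s$, find*

$$\lim_{d\to\infty}\frac{\log(1/E_d(D))}{\log d}.$$

### 2.2 Random Decision Regions

All dyadic cubes are closed. Let $\Lambda^s$ be the space of continuous functions on $[0,1]^m$ with the following property: for some $K_0\ge0$, on every dyadic cube of side $2^{-i}$ the function is within $(2+i)^{K_0}2^{-is}$ of a polynomial of degree at most $r$. It contains $C^s$.

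Fix $\beta\ge0$ and $\psi\in C_c^\infty((-1,1)^m)$ with $\psi=1$ on $[-\frac12,\frac12]^m$. Let $\xi_{ik}$ be independent copies of a symmetric random variable $\xi$ with bounded density and $\mathbb Ee^{|\xi|}<\infty$. For an **arbitrary** $f_0\in\Lambda^s$ set

$$f=f_0+w,\qquad w=\sum_{i\ge0}w_i,\qquad w_i(x')=\alpha_i\sum_{k\in\{0,\dots,2^i\}^m}\xi_{ik}\,\psi(2^ix'-k),\tag{2.1}$$

where $\alpha_i=(1+i)^{-\beta}2^{-is}$. We call $w_i$ the $i$-th *layer*.

The letters $c,C$ denote positive nonrandom constants, which may depend on these data and may change between occurrences. The threshold implied by "almost surely, for all large $\ell$" may be random. At every point some bump of each layer equals 1, so

$$w_i(x')\ \text{is symmetric and has density at most } C/\alpha_i.\tag{2.2}$$

In particular $g(x)$ has density at most $C$.

### 2.3 Local Approximation

**Lemma 2.1** *To each dyadic cube $\omega$ of side $2^{-i}$ one can assign a polynomial $P_\omega$ of degree at most $r$, with rational coefficients and depending measurably on $w_0,\dots,w_{i-1}$ only, so that the following holds for some constant $K$. Almost surely, for all large $\ell$, all $i\le i'\le\ell$ and all dyadic cubes $\omega'\subset\omega$ of sides $2^{-i'}$ and $2^{-i}$,*

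$$\sup_\omega|f-P_\omega|\le\ell^K2^{-is},\qquad \operatorname*{osc}_{\omega'}\,(f-P_\omega)\le\ell^K2^{-is-\sigma(i'-i)}.$$

*Moreover, $g$ almost surely has modulus of continuity $O(t^\sigma\log^K(2+1/t))$.*

**Proof** Enumerate the rational polynomials of degree at most $r$. Let $P_\omega$ be the first whose uniform distance on $\omega$ from $f_0+w_0+\dots+w_{i-1}$ is within $2^{-is}$ of the best possible.

By the Borel–Cantelli lemma, almost surely $\max_k|\xi_{lk}|=O(1+l)$. The derivatives of $w_l$ of order $e\le r+1$ are then $O((1+l)2^{l(e-s)})$. Apply Taylor's theorem to the layers $l<i$, and bound the other layers by their suprema. This gives $|f-P_\omega|\le\ell^{K_0+2}2^{-is}$ on $\omega$ for large $\ell$.

Now let $\omega=\omega_i\supset\dots\supset\omega_{i'}=\omega'$ be the chain of dyadic cubes, and write

$$f-P_\omega=(f-P_{\omega'})+\sum_{l=i+1}^{i'}(P_{\omega_l}-P_{\omega_{l-1}}).$$

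The $l$-th summand is $O(\ell^{K_0+2}2^{-ls})$ on $\omega_l$ and has bounded degree. Its oscillation on $\omega'$ is therefore $O(\ell^{K_0+2}2^{-ls}2^{l-i'})$. Since $ls+i'-l\ge is+\sigma(i'-i)$, we may take $K=K_0+4$. The last assertion follows from the case $i=0$, $i'=\ell$. ∎

## 3 Construction of Polynomial Covers

**Definition 3.1** *A* cover of degree $d$ *is a finite family $(p_a)$ in $\mathcal P_d$ with no common zero in $X$. Its* parts *are the sets*

$$U_a:=\{x\in X:|p_a(x)|\ge\tfrac45\max_b|p_b(x)|\}.$$

*A* unit map of degree $d$ *is a map $u=q/\|q\|$, where $q$ is a vector of polynomials in $\mathcal P_d$ with no common zero. Given $u$, a set is* $\eta$-separated *if $\|u(y)-u(z)\|\ge\eta$ for any two of its points.*

We use a standard rank bound (see [1]). If a $t\times t$ matrix $M$ has unit diagonal, and the squares in each row sum to at most $A$, then

$$\operatorname{rank}M\ge t/A.\tag{3.1}$$

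Indeed, the trace is at most the sum of the singular values, which is at most $(tA\operatorname{rank}M)^{1/2}$.

Let $S$ be $\eta$-separated, with $0<\eta\le1$, and let $y$ be any point. Each of the open balls of radius $\eta/2$ about $\pm u(y)$ contains at most one point of $u(S)$. Thus

$$|\langle u(y),u(z)\rangle|\le1-\eta^2/8\quad\text{for all but at most two } z\in S.\tag{3.2}$$

For $t\ge2$ points of $S$, apply (3.1) to the matrix $\langle u(y),u(z)\rangle^l$ with $l=\lceil4\eta^{-2}\log t\rceil$. Its rank is at most $\dim\mathcal P_{ld}$, so $t\le3(ld+1)^n$. It follows that

$$\#S\le(Cd/\eta^2)^{2n}.\tag{3.3}$$

The next lemma says that a family of connected sets can be spread evenly over the parts of a cover, unless one hypersurface passes through them at many separated points.

**Lemma 3.2** *Let $\mathcal B$ be a finite family of compact path-connected subsets of $X$. Let $d\ge1$, $0<\delta\le1/e$ and $\lambda=4\log(1/\delta)$. There exist*

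1. *a cover of degree $d$ with at most $Cd^{2n}$ parts $U_a$, and a Borel set $Z\subset X$,*
2. *a unit map $u$ of degree $d$, a nonzero $Q\in\mathcal P_d$, and $\frac1{3\lambda}$-separated sets $Y_B\subset B\cap\{Q=0\}$ for $B\in\mathcal B$,*

*with the following property. If $W:=\#\mathcal B+\lambda\sum_B\#Y_B$, then $\operatorname{vol}Z\le C\delta W$, and each $U_a\setminus Z$ meets at most $CW/d^n$ members of $\mathcal B$.*

**Proof** If $\bigcup B$ is a null set, take it as $Z$, use the constant 1 for the cover, $u$ and $Q$, and let every $Y_B$ be empty. Assume now that it has positive volume.

1\. *Choice of $u$.* Let $v(x)\in\mathbb R^N$ be the vector of monomials of degree at most $d$, so $N\ge d^n/n!$. Let $\mathcal G$ be the compact convex set of positive semidefinite $N\times N$ matrices of trace 1. For $G\in\mathcal G$ the map $u=Gv/\|Gv\|$ is defined almost everywhere. Put

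$$\rho_B(x)=\int_Be^{-\lambda\|u(x)-u(y)\|}dy,\qquad d\mu_B=\frac{\mathbf 1_B\,dx}{\delta+\rho_B},\qquad\mu=\sum_B\mu_B,$$

$$F(G)=\frac1{\mu(X)}\int uu^\top d\mu.$$

By dominated convergence, $F:\mathcal G\to\mathcal G$ is continuous. The relative boundary $\partial\mathcal G$ consists of the singular matrices, and $\ker G\subset\ker F(G)$. So for $G\in\partial\mathcal G$ the segment from $G$ to $F(G)$ stays in $\partial\mathcal G$. Hence $F|_{\partial\mathcal G}$ is homotopic to the identity of this sphere.

If $F$ omitted the interior point $I/N$, radial projection from that point would extend $F|_{\partial\mathcal G}$ to a map $\mathcal G\to\partial\mathcal G$, which is impossible. Fix $G$ with $F(G)=I/N$. It is invertible, so $u$ is a unit map. For every unit vector $e$,

$$\mu\{|\langle e,u\rangle|\ge\tfrac12\}\le4\mu(X)/N.\tag{3.4}$$

2\. *The cover.* Let $Z=\bigcup_B\{x\in B:\rho_B(x)<2\delta\}$. Then $\operatorname{vol}Z\le3\delta\mu(X)$. The triangle inequality gives $\rho_B(y)\le e^{\lambda\|u(x)-u(y)\|}\rho_B(x)$. Since $e^{-\lambda/4}=\delta$, every $x\in B\setminus Z$ satisfies

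$$\mu_B\{y:\|u(y)-u(x)\|\le\tfrac14\}\ge\frac{\rho_B(x)-\delta}{\rho_B(x)+\delta}\ge\frac13.\tag{3.5}$$

Take a maximal $\frac14$-separated set $\{x_a\}\subset X$ and put $p_a=\langle u(x_a),Gv\rangle$. By (3.3) there are at most $Cd^{2n}$ of these polynomials. Maximality gives $\max_a|p_a|\ge\frac{31}{32}\|Gv\|$ on $X$, so $|\langle u(x_a),u\rangle|\ge\frac34$ on $U_a$.

If $U_a\setminus Z$ meets $B$, then (3.5) gives $\mu_B\{|\langle u(x_a),u\rangle|\ge\frac12\}\ge\frac13$. By (3.4) this happens for at most $12\mu(X)/N$ members $B$. It remains to show that $\mu(X)\le CW$.

3\. *The total mass.* Let $S_B$ be a maximal $\frac1\lambda$-separated subset of $B$. Split $B$ into $\#S_B$ Borel pieces whose images under $u$ have diameter at most $2/\lambda$. On each piece, $\rho_B$ is at least $e^{-2}$ times the volume of the piece. Hence $\mu(X)\le C\sum_B\#S_B$.

Suppose $\#S_B\ge2$. From each $x\in S_B$, follow a path in $B$ towards another point of $S_B$, and stop when $u$ first reaches distance $\frac1{3\lambda}$ from $u(x)$. For a uniformly random unit vector $e$, the polynomial $\langle e,Gv\rangle$ has opposite signs at the ends of this arc with probability at least $\frac1{3\pi\lambda}$. So some $Q=\langle e,Gv\rangle$ has a zero on at least this fraction of all the arcs.

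Choose one zero on each such arc, and let $Y_B$ be the set of zeros arising from $B$. It is $\frac1{3\lambda}$-separated, and $\sum\#S_B\le\#\mathcal B+3\pi\lambda\sum\#Y_B$. ∎

We next merge local descriptions of a region into one polynomial. The first half of the proof is the method of Beigel, Reingold and Spielman [3], based on Newman's approximation of the sign function [17]. We need the Remez inequality of Brudnyi and Ganzburg [7] in this form: for nonzero $q\in\mathcal P_\Delta$ with $\Delta\ge1$,

$$\operatorname{vol}\{x\in X:|q(x)|<\delta^\Delta\sup_X|q|\}\le4n\delta.\tag{3.6}$$

**Lemma 3.3** *Let $(p_a)$ be a cover of degree $d\ge1$ with $t$ parts, let $0<\delta\le1/(3t)$, and let $X',D\subset X$ be Borel sets. Suppose that for each $a$, membership of $D$ on $X'\cap U_a$ is determined by the signs of $k\ge1$ nonzero polynomials in $\mathcal P_r$. Then some polynomial of degree at most $Cdk^2\log^2(1/\delta)$ classifies $X'$ correctly outside a set of volume at most $Ctk\delta$.*

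**Proof** We may assume $4nk\delta<1$. Let

$$\Phi(z)=\prod_{i=0}^{i_0}(z+2^{-i})^2,\qquad i_0=\lceil r\log_2(1/\delta)\rceil.$$

If $\delta^r\le z\le1$, one of the numbers $2^{-i}$ lies in $[z/2,z]$, and so $0\le\Phi(-z)\le\Phi(z)/9$.

Fix $a$, and scale its polynomials $F_1,\dots,F_k$ to have supremum norm 1. For a sign pattern $\varsigma$ let $y_\varsigma=\pm1$ be the label it determines, chosen arbitrarily if the pattern does not occur. Set

$$q_a=\sum_{\varsigma\in\{\pm1\}^k}y_\varsigma\prod_{i=1}^k\Phi(\varsigma_iF_i)^k.$$

By (3.6), all $|F_i|\ge\delta^r$ outside a set of volume at most $4nk\delta$. At such points the term of the true pattern dominates, since the others total at most $(1+9^{-k})^k-1<1$ times its modulus. So $q_a$ is nonzero, and it has the correct sign at those of these points that lie in $X'\cap U_a$. Its degree is at most $\Delta=2(i_0+1)rk^2$.

Scale each $q_a$ to have supremum norm 1. After discarding a further volume $4nt\delta$, all $|q_a|\ge\delta^\Delta$. Let $l$ be least with $(4/5)^{2l}\le\delta^{\Delta+1}$, and put

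$$p=\sum_ap_a^{2l}q_a.$$

At a remaining point $x\in X'$, every term with $x\in U_a$ has the correct sign. One of them has modulus at least $\delta^\Delta\max_a|p_a(x)|^{2l}$. The terms with $x\notin U_a$ total at most $t\delta$ times this quantity. So $p(x)$ has the correct sign. ∎

## 4 Polynomial Decision Regions

Throughout this section, fix $\theta$ with

$$1-\tfrac1n\le\theta<1,\qquad\gamma:=\sigma-(n-1)(1-\theta)>0.\tag{4.1}$$

Let $\ell$ be a large integer. We use the following notation.

1. $L=2^b$ and $H=L^\sigma$, where the integer $b=b(\ell)\le\ell$ will be chosen later, with $H\ge5$. The constants in Lemmas 4.1 and 4.2 do not depend on this choice.

2. $J=\lfloor\ell/b\rfloor$, $\delta=e^{-\ell^3}$ and $\lambda=4\ell^3$. For $0\le j\le J$,
$$h_j=L^{-j},\qquad\epsilon_j=\ell^Kh_j^s,\qquad\tau_j=\epsilon_j/H,\qquad d_j=\lceil h_j^{-\theta}\rceil.$$
Note that $\epsilon_{j+1}\le\tau_j$.

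3. A *$j$-cube* is a dyadic cube $\omega$ of side $h_j$, identified with $\{x\in X:x'\in\omega\}$. Its *children* are the $(j+1)$-cubes in it. Put $T_\omega=P_\omega$ in the implicit model and $T_\omega=P_\omega-x_n$ in the explicit model. By Lemma 2.1, $g-T_\omega$ is bounded by $\epsilon_j$ on $\omega$, and oscillates by at most $\tau_j$ on each child.

4. For $j<J$, a *box* with *parent* the $j$-cube $\omega$ is a connected component of a set
$$\{x\in\omega':k\tau_j\le T_\omega(x)\le(k+1)\tau_j\},\tag{4.2}$$
where $\omega'$ is a child of $\omega$ and $k$ is an integer with $|k|\le2H+1$. The family of all these boxes, over all $j$-cubes, is $\mathcal B_j$.

A set (4.2) is semialgebraic of bounded complexity. It therefore has at most $C$ components, and they are path-connected [5]. On every box, $|T_\omega|\le3\epsilon_j$ and $|g|\le4\epsilon_j$. The boxes cover $\{|g|\le5\epsilon_{j+1}\}$, because $|T_\omega|\le2\epsilon_j$ on that set.

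Apply Lemma 3.2 to $\mathcal B_j$ with degree $d_{j+1}$. Call the result *cover $j+1$*, and write $Z_{j+1}$ and $W_j$ for $Z$ and $W$. Cover 0 is $\{1\}$, with $Z_0=\emptyset$. For given $\ell$, the family $\mathcal B_j$ takes only countably many values. So all these objects can be chosen as measurable functions of the layers $w_i$ with $i<bj$. By (3.3) and Lemma 3.2,

$$W_j\le2^{C\ell},\qquad\operatorname{vol}Z_j\le2^{C\ell}\delta,\qquad\text{each cover has at most }2^{C\ell}\text{ parts}.\tag{4.3}$$

Let $A_j$ be the least positive integer such that, for every part $U$ of cover $j$, the set

$$(U\setminus Z_j)\cap\{|g|\le5\epsilon_j\}\tag{4.4}$$

lies in a union of at most $A_j$ of the $j$-cubes. Thus $A_0=1$. We shall prove that $A_j\le\ell^C$ for all $j$. The first step is that the next random layer removes all but about $1/H$ of the boxes met by a part.

**Lemma 4.1** *Almost surely, for all large $\ell$ and all $j<J$,*

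$$\#\mathcal B_j\le\ell^CLHd_{j+1}^n,\qquad A_{j+1}\le\ell^C\Big(\frac{W_j}{Hd_{j+1}^n}+L^n\Big).$$

**Proof** We first show that at most $\ell^Ch_j^{1-n}$ of the $j$-cubes are parents of boxes. In the explicit model there are only $h_j^{1-n}$ cubes. In the implicit model $\sigma=1$, so by Lemma 2.1 we have $|g|\le\ell^Ch_j$ at the centre of any parent. Since $g$ has bounded density at each point, the expected number of centres satisfying this inequality is at most $C\ell^Ch_j^{1-n}$. Markov's inequality, with a further factor $\ell^3$, and the Borel–Cantelli lemma prove the claim.

Each parent has at most $CL^nH$ boxes, and $d_{j+1}^n\ge L^{n-1}h_j^{1-n}$ by (4.1). This gives the first inequality.

Call a box belonging to (4.2) *alive* if $|f-P_\omega+k\tau_j|\le7\tau_j$ at the centre of $\omega'$. By the oscillation bound, every box that meets $\{|g|\le5\epsilon_{j+1}\}$ is alive.

Condition on all layers except $w_{bj}$. This fixes the boxes and cover $j+1$. By (2.2), each box is alive with probability at most $C\tau_j/\alpha_{bj}\le\ell^C/H$.

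Fix a part $U$ of cover $j+1$. Let $N_\omega\le L^n$ be the number of children of $\omega$ that have an alive box meeting $U\setminus Z_{j+1}$. By Lemma 3.2,

$$\bar N:=\sum_\omega\mathbb EN_\omega\le\ell^CW_j/(Hd_{j+1}^n).$$

The variable $N_\omega$ depends only on the coefficients of $w_{bj}$ at the vertices of $\omega$. So the $j$-cubes fall into $2^m$ classes, within each of which the $N_\omega$ are independent. Summing over one class, and using $e^z\le1+2z$ on $[0,1]$,

$$\mathbb E\exp\Big(L^{-n}\sum N_\omega\Big)\le\exp(2L^{-n}\bar N).$$

Hence $\sum N_\omega>2\bar N+\ell^2L^n$ with probability at most $e^{-\ell^2}$. There are at most $2^{C\ell}$ choices of level, part and class, so the Borel–Cantelli lemma gives the second inequality. ∎

To control $W_j$ we must count the points that Lemma 3.2 places on a hypersurface. We use cover $j$ to build a polynomial peaking at each of these points, and then count dimensions on the hypersurface.

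**Lemma 4.2** *Almost surely, for all large $\ell$ and all $j<J$,*

$$\sum_{B\in\mathcal B_j}\#Y_B\le\ell^CA_j\,d_{j+1}\,(Ld_j)^{n-1}.$$

**Proof** Let $u$, $Q$ and $Y_B$ be the objects produced together with cover $j+1$. Let $(p_a)$ be cover $j$, with parts $U_a$. Let $Y$ be the disjoint union of the $Y_B$, and for $y\in Y$ let $\omega(y)$ be the parent of its box. We may assume $Y$ is nonempty. By (4.3), $\#Y\le2^{C\ell}$.

1\. *Avoiding $Z_j$.* Put $\phi(x)=(1-e^{-\ell^2})x+e^{-\ell^2}x_0$, where $x_0$ is uniform in $X$. The expected number of $y\in Y$ with $\phi(y)\in Z_j$ is at most $2^{C\ell}e^{n\ell^2}\delta<1$. Fix $x_0$ for which there are none. The modulus of continuity of $g$ gives $|g(\phi(y))|\le5\epsilon_j$ for all $y\in Y$.

2\. *Separating the parents.* Let $a(y)$ maximise $|p_a(\phi(y))|$, and put

$$\mathcal N(y)=\{\omega(z):z\in Y,\ \phi(z)\in U_{a(y)}\}.$$

Each $\phi(z)$ occurring here lies in the set (4.4) for $U=U_{a(y)}$, and $\phi$ moves points by less than $h_j$. Hence $\#\mathcal N(y)\le A:=3^nA_j$.

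Select each $j$-cube independently with probability $1/(2A)$. Keep $y$ if $\omega(y)$ is selected and no other member of $\mathcal N(y)$ is. This has probability at least $1/(4A)$. So there is $Y'\subset Y$ with $\#Y'\ge\#Y/(4A)$ such that

$$y,z\in Y',\ \ \omega(y)\ne\omega(z)\quad\Longrightarrow\quad\phi(z)\notin U_{a(y)}.\tag{4.5}$$

3\. *Separating the boxes of one parent.* Let

$$\kappa(t)=\frac{\sin((2L+1)\arcsin t)}{(2L+1)t}.$$

The numerator is a Chebyshev polynomial up to sign. So $\kappa$ is a polynomial of degree $2L$, with $\kappa(0)=1$. It satisfies $|\kappa(t)|\le\min(1,1/(2L|t|))$ for $|t|\le1$, and $|\kappa(t)|\le(2|t|)^{2L}$ for $|t|\ge1$. With $\omega=\omega(y)$, define

$$\kappa_y(z)=\kappa\Big(\frac{T_\omega(z)-T_\omega(y)}{6\epsilon_j}\Big)\prod_{i=1}^m\kappa\Big(\frac{z_i-y_i}{h_j}\Big).$$

This polynomial has degree at most $CL$. On the boxes of $\omega$, all $m+1$ arguments lie in $[-1,1]$. Each box confines each argument to one interval of an equally spaced grid, of spacing at least $1/(6L)$, and at most $C$ boxes share all $m+1$ intervals. The decay of $\kappa$ therefore gives

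$$\sum_{B\text{ with parent }\omega(y)}\ \sup_B\kappa_y^2\le C.\tag{4.6}$$

Also $|P_\omega|\le\ell^C$ on $\omega$, so $|T_\omega|\le2^{C\ell}$ on $X$. Hence $|\kappa_y|\le2^{C\ell L}$ on $X$.

4\. *Counting dimensions.* For $y,z\in Y'$ put

$$M_{yz}=\kappa_y(z)\left(\frac{p_{a(y)}(\phi(z))}{\max_a|p_a(\phi(z))|}\right)^{2L\ell^2}\langle u(y),u(z)\rangle^{\ell^8}.$$

The diagonal entries equal 1. Fix a row $y$. If $\omega(z)\ne\omega(y)$, then (4.5) gives

$$|M_{yz}|\le2^{C\ell L}(4/5)^{2L\ell^2}\le1/\#Y.$$

In each box with parent $\omega(y)$, (3.2) with $\eta=1/(12\ell^3)$ gives $|M_{yz}|\le e^{-c\ell^2}\le1/\#Y$ for all but two points $z$. For those two, $|M_{yz}|\le|\kappa_y(z)|$. By (4.6) the squares in the row sum to at most $C$. So (3.1) gives $\operatorname{rank}M\ge c\,\#Y'$.

On the other hand, multiply each column by its denominators. Each row is then the list of values on $Y'$ of a polynomial of degree at most $\Delta=\lceil C\ell^8Ld_j\rceil$, since $d_{j+1}\le Ld_j$. All multiples of $Q$ vanish on $Y'$. Therefore

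$$\operatorname{rank}M\le\dim\mathcal P_\Delta-\dim\mathcal P_{\Delta-d_{j+1}}\le d_{j+1}(\Delta+1)^{n-1}.$$

The two rank bounds prove the lemma. ∎

**Theorem 4.3** *Let $f$ be given by (2.1), in either model, and let $\theta$ satisfy (4.1). Then almost surely*

$$E_d(D)\le d^{-s/\theta}\log^Cd$$

*for all large $d$. If $s>1-1/n$, one may take $s/\theta=sn/(n-1)$.*

**Proof** Insert Lemma 4.2 and the bound on $\#\mathcal B_j$ into the second inequality of Lemma 4.1. Since $d_j/d_{j+1}\le2L^{-\theta}$, we have $(Ld_j/d_{j+1})^{n-1}/H\le CL^{-\gamma}$. Thus

$$A_{j+1}\le\ell^{C_1}\big(L^{-\gamma}A_j+L^n\big),$$

where $C_1$ does not depend on $L$. Let $L$ be the least power of 2 with $L^\gamma\ge5\ell^{C_1}$. Then $H\ge5$ and $L\le\ell^C$. By induction,

$$A_j\le2\ell^{C_1}L^n\le\ell^C\qquad(0\le j\le J).$$

Form the cover consisting of all products of one polynomial from each of the covers $0,\dots,J$. It has degree at most $(J+1)d_J$ and at most $2^{C\ell^2}$ parts. The largest product is the product of the largest factors, so each of its parts lies in a part of cover $j$ for every $j$. Put

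$$X'=\{|g|>2\epsilon_J\}\setminus\bigcup_jZ_j.$$

Fix a part $U$ of the product cover. Make a list consisting of the 0-cube and, for each $j<J$, the children of at most $A_j$ cubes covering the corresponding set (4.4). The list has at most $\ell^C$ members. We claim that for $x\in X'\cap U$,

$$x\in D\iff\text{for some } j,\ \text{some listed $j$-cube }\omega\ni x\text{ has }T_\omega(x)>\epsilon_j.$$

The right side implies $g(x)>0$. Conversely, let $x\in D$, and let $j$ be least with $g(x)>2\epsilon_j$. Either $j=0$ or $|g(x)|\le2\epsilon_{j-1}$. In both cases $x$ lies in a listed $j$-cube $\omega$, and $T_\omega(x)>\epsilon_j$.

So membership of $D$ on $X'\cap U$ is determined by the signs of at most $\ell^C$ polynomials in $\mathcal P_r$. They are the affine functions defining the faces of the listed cubes, and those $T_\omega-\epsilon_j$ that are not identically zero. Lemma 3.3 and (4.3) give a polynomial of degree at most $\ell^C2^{\theta\ell}$ which misclassifies a volume of at most

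$$2^{C\ell^2}e^{-\ell^3}+\operatorname{vol}\{|g|\le2\epsilon_J\}.$$

The last volume has expectation at most $C\epsilon_J$. Almost surely it is therefore at most $\ell^2\epsilon_J\le\ell^C2^{-s\ell}$ for all large $\ell$. Given $d$, take the largest $\ell$ for which the degree bound does not exceed $d$. ∎

## 5 Lower Bounds and Neural Network Decision Regions

The lower bound counts sign patterns, in the manner of Warren [20]. We use Sauer's lemma [19]: a class of VC dimension at most $N$ has at most $\sum_{i\le N}\binom Mi$ traces on $M$ points. Recall also that the positive domains of an $N$-dimensional space of functions have VC dimension at most $N$.

**Theorem 5.1** *Let $f$ be given by (2.1), in either model. Let $(\mathcal C_N)$ be any nonrandom sequence of classes of Borel sets, with $\mathcal C_N$ of VC dimension at most $N$. Almost surely, if $g$ takes both signs, then for all large $N$ and $d$,*

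$$\inf_{\Sigma\in\mathcal C_N}\operatorname{vol}(D\triangle\Sigma)\ge N^{-s/(n-1)}\log^{-C}N,\qquad E_d(D)\ge d^{-R}\log^{-C}d.$$

**Proof** Passing to $L^1$-dense subclasses, we may take all classes countable.

If $g$ takes both signs, there is a closed rectangular box $S\times I\subset X$, with $I$ an interval, such that $g$ is positive on one end face and negative on the other. In the explicit model we use the standard coordinates and $I=[0,1]$. In the implicit model the coordinates may be rotated. A fixed countable collection of such boxes suffices. So we fix one, and let $c$ depend on it.

For a layer $i$ put $h=2^{-i}$, $\tilde g=g-w_i$ and $\eta=i^{-K-\beta-2}h^s$. Call $x$ *undecided* if $|\tilde g(x)|\le c\alpha_i$. By (2.2), for small $c$ an undecided point belongs to $D$ with probability between $\frac14$ and $\frac34$, given the other layers.

Let $\Omega_i$ be the event that every segment $\{z\}\times I$, $z\in S$, contains an undecided subsegment of length $\eta$. It does not depend on $w_i$. Almost surely, if $g$ has opposite signs on the end faces, then $\Omega_i$ holds for all large $i$. Indeed, $\tilde g$ then has a zero on each segment, and it varies by $O(i^{K+1}\eta)=o(\alpha_i)$ over a length $\eta$ of the segment. In the explicit model this is because its slope is $-1$. In the implicit model it follows from Lemma 2.1 and $\|\nabla w_i\|_\infty=O(i)$.

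Condition on the other layers and assume $\Omega_i$. Every translate of the lattice $(2\sqrt n\,h\mathbb Z)^{n-1}\times\eta\mathbb Z$ has at least $M=\lfloor ch^{1-n}\rfloor$ columns over $S$. In each of the first $M$ columns, choose the lowest undecided lattice point of $S\times I$. No bump of $w_i$ involves two of these points, so their labels are independent.

Suppose that a class has VC dimension at most $M/100$ on every such set of points. Call a translate *bad* if some member of the class misclassifies at most $M/100$ of the chosen points. We have $\sum_{l\le M/100}\binom Ml\le(100e)^{M/100}$. So a given translate is bad with probability at most

$$(100e)^{M/50}(3/4)^M\le e^{-M/6}.$$

Except with probability $2e^{-M/6}$, at most half of the translates are bad. Integrating over a fundamental domain of the lattice then shows that every member of the class misclassifies a volume of at least

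$$\tfrac12\cdot\tfrac M{100}\cdot(2\sqrt n\,h)^{n-1}\eta\ge c\eta.$$

For $\mathcal C_N$, take the least $i$ with $M\ge100N$. The failure probabilities are summable in $N$, and the first bound follows. If $s\ge1-1/n$, it gives the second bound too, since $\dim\mathcal P_d\le(d+1)^n$.

If $s<1-1/n$, the model is explicit, and the chosen points lie on at most $2/\eta$ horizontal hyperplanes. On their union, $\mathcal P_d$ restricts to a space of dimension at most $2(d+1)^{n-1}/\eta$. Take the least $i$ for which this is at most $M/100$. Then $h^{-(n-1-s)}\le d^{n-1}\log^Cd$, so $\eta\ge d^{-R}\log^{-C}d$. The failure probabilities are again summable. ∎

If $s\le1-1/n$, then $\theta$ in Theorem 4.3 can be taken arbitrarily close to $1-s/(n-1)$. The two theorems therefore solve the problem of Section 2.1.

**Corollary 5.2** *For every $f_0\in\Lambda^s$, almost surely, if $g$ takes both signs then $E_d(D)=d^{-R+o(1)}$, with $R$ as in (1.1). If $s>1-1/n$, then for all large $d$,*

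$$d^{-sn/(n-1)}\log^{-C}d\ \le\ E_d(D)\ \le\ d^{-sn/(n-1)}\log^Cd.$$

Because $f_0$ is arbitrary, the conclusion extends beyond the series (2.1). A Borel subset of a Banach space is *prevalent* [13] if some compactly supported probability measure gives full measure to all of its translates.

**Corollary 5.3** *The conclusion of Corollary 5.2, with $C$ allowed to depend on $f$, holds*

1. *for a prevalent set of $f\in C^s([0,1]^m)$;*
2. *almost surely for any centred Gaussian field $f$ with paths in $\Lambda^s$ such that*
$$\operatorname{Var}\int f\,d\mu\ge c\|\mu\|_{H^{-\nu}(\mathbb R^m)}^2,\qquad\nu=s+m/2,$$
*for all finitely supported signed measures $\mu$ on $[0,1]^m$.*

**Proof** 1. Take $\beta=2$ and $\xi$ uniform on $[-1,1]$. Then $\|w_i\|_{C^s}\le C(1+i)^{-2}$, so the law of $w$ has compact support in $C^s$. The set in question is Borel, because each $E_d$ is an infimum of countably many Borel functions of $f$.

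2\. Take $\beta=0$ and $\xi$ standard normal. For $t=0$ and $t=2\nu$, a layer with a fixed coefficient vector $a_i$ has $H^t(\mathbb R^m)$ norm at most $C2^{i(t-\nu)}\|a_i\|$. So two layers have $H^\nu$ inner product at most $C2^{-\nu|i-i'|}\|a_i\|\|a_{i'}\|$ in modulus. Hence the map from coefficients to sums is bounded from $\ell^2$ to $H^\nu$. By duality, $\operatorname{Var}\int w\,d\mu\le C\|\mu\|_{H^{-\nu}}^2$.

For small $c$, the covariance of $f$ thus dominates that of $cw$. So $f$ has the law of $f_0+cw$, where $f_0$ is an independent Gaussian field. As a difference of two fields with paths in $\Lambda^s$, it has a version with paths in $\Lambda^s$. Condition on $f_0$. ∎

Part 2 covers the Matérn fields, whose spectral density is $(1+\|\zeta\|^2)^{-\nu}$. It also covers fractional Brownian fields of index $s<1$ started from an independent normal height. In both cases the required path regularity is the classical Gaussian modulus of continuity.

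For example, the region under a Brownian path started in this way has degree of approximation 1, whenever the path enters the open square. Regions under polynomial or rational graphs of degree $d$ have VC dimension $O(d)$, so by Theorem 5.1 they achieve at most $1/2$.

We can now make the comparison sought in [4]. A network architecture with $N$ weights, fixed depth and a fixed piecewise polynomial activation has VC dimension $O(N\log N)$ [2]. By Theorem 5.1, its error on a typical region is at least $N^{-s/(n-1)}$, up to logarithms. When $s>1-1/n$, polynomials with $N$ coefficients attain this. So the advantage that ReLU networks have by [18] on regions like that of Section 2.1 is exceptional. On almost every region they gain at most a logarithmic factor.

## 6 Concluding Remarks

General position improves the degree of approximation of a decision region, at no cost in smoothness. When $s>1-1/n$, a single polynomial inequality can devote essentially all of its coefficients to a typical boundary. Below that threshold, horizontal sections of the region are too complicated, and they determine the rate.

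Several questions remain. We have not found the powers of the logarithm, and for $s\le1-1/n$ our bounds agree only up to $d^{o(1)}$. The proof discards sets of very small volume, so it does not bound the distance between the true and approximate boundaries. It also supplies no explicit example, and it would be interesting to know whether the graph of a Weierstrass function has the typical exponent. Finally, counting parameters suggests an error of $\exp(-d^{\,n/(n-1)+o(1)})$ for typical analytic boundaries, but the logarithmic losses in Lemma 3.3 put this beyond the present method.
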